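\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\sS}{{\sf S}}
\newcommand{\sd}{{\sf d}}
\newcommand{\mX}{{\mathcal X}}
\newcommand{\by}{{\bf y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A nonlinear importance sampler for long observation records with a fixed number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study importance sampling for the parameters of a state-space model when each of the $M$ weights comes from a bootstrap filter with a fixed number $N$ of particles. Mari\~no, M\'{\i}guez and Zaikin proved that, with clipped weights, the error is almost surely at most $V/M^{\frac12-\epsilon}$. We show that their factor $V$ can be exponentially large in the number $R$ of observations, and we then remove this dependence. We keep the same samples and the same filters, and pool their outputs before forming the weights, at no increase in the order of the cost. For strongly mixing models that are smooth in the parameter, and for any $N$ above a threshold independent of $R$ and $M$, the total variation error is at most $V\varsigma R^\epsilon/M^{\frac12-\epsilon}$. The mean of $V$ is now bounded uniformly over $R$ and the data, and $\varsigma$ is the width of the posterior in units of $R^{-1/2}$. Regular posteriors can therefore be approximated with a nearly linear, rather than quadratic, number of simulated transitions. The bound is optimal up to a factor $(RM)^\epsilon$ among all procedures that access the dynamics by simulation.
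\end{abstract}

\noindent{\bf Keywords:} importance sampling; particle filtering; exact approximation; state-space models; minimax rates.

\section{Introduction}

Stochastic models of gene networks, like many other dynamical models, are much easier to simulate than to fit. Their states are observed partially and with noise, and the likelihood of their parameters has no closed form. A bootstrap filter (BF) \cite{Gordon} estimates this likelihood without bias, using only simulations of the dynamics. The estimate can then stand in for the likelihood in a Markov chain \cite{ADH} or in an importance sampler \cite{Tran,KM}.

Mari\~no, M\'{\i}guez and Zaikin \cite{MMZ} followed the second route for a multicellular clock. They draw $M$ parameter values, run a BF with $N$ particles at each one, and clip the $M_c\le\sqrt M$ largest importance weights (IWs), as proposed in \cite{KM}. Their main theorem assumes that the observation densities and the prior-to-proposal ratio are bounded above and below. It states that the error in the posterior mean of a bounded function $f$ is at most
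\begin{equation}
\frac{V_{f,\epsilon}}{M^{\frac12-\epsilon}},\label{old}
\end{equation}
where $V_{f,\epsilon}$ is almost surely (a.s.) finite. This holds with $N$ fixed, a property called exact approximation. The lower bounds in the hypotheses were removed in \cite{MMV}. In both proofs the constants are exponential in the number $R$ of observations, and the experiments of \cite{MMZ} have $R=4000$.

The standard remedy is to take $N$ proportional to $R$ \cite{CDG,DPDK}. This gives up the fixed number of particles and makes the cost quadratic in $R$. Correlated pseudo-marginal methods \cite{DDP} allow $N$ to grow more slowly. Methods based on backward sampling can keep $N$ fixed \cite{LSV,YAD}, but they evaluate the transition density, which is often unavailable.

In this paper we prove a version of \eqref{old} whose dependence on $R$ is nearly optimal, with $N$ fixed and without evaluating transition densities. The simulation is exactly that of \cite{MMZ}. Only the map from the filter outputs to the weights is changed. For strongly mixing models that are smooth in a $d$-dimensional parameter, and $N$ above a constant, we obtain the following.
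\begin{itemize}
\item On the original samples, with the original clipping rule and for arbitrary data, the exponential factor in \eqref{old} is replaced by $R^d$.
\item The same computation yields a posterior density whose error is of order $\varsigma R^\epsilon/M^{\frac12-\epsilon}$, simultaneously for all $f$ with $|f|\le1$. The factor $\varsigma$ is bounded when the posterior has the usual width $R^{-1/2}$, and it is $O(\sqrt R)$ in every case.
\item No simulation-based procedure can improve the latter bound by more than a factor of order $(RM)^\epsilon$.
\end{itemize}
Our hypotheses are stronger than those of \cite{MMZ}, and our weights are different. We prove that changes of both kinds are necessary. The original weights can require exponentially many samples even under our hypotheses, and under the original hypotheses alone so can every procedure.

Several ingredients are borrowed. Products of normalising factors over a finite time window are used to correct population bias in diffusion Monte Carlo \cite{UNR}. Bagged filters \cite{IAPK} combine independent replicates through such local weights, at a fixed parameter value. Smoothing noisy log-likelihoods across parameter values, with long records in mind, is proposed in \cite{IBPSK,Park}. Those methods are the closest to ours in purpose, but they estimate the mean of the log-likelihood estimate, whose bias is of order $R$ for fixed $N$. We also use local polynomial regression \cite{Stone} and a Taylor-series estimator of a logarithm, as in \cite{CCS}. To our knowledge, their combination into an exact approximation with near-optimal dependence on $R$ is new.

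Section \ref{sModel} fixes the model and Section \ref{sAlg} describes the algorithm. The main theorem is proved in Section \ref{sAn} and the lower bounds in Section \ref{sLow}. Section \ref{sCon} concludes, and an appendix contains the properties of the BF that we need.

\section{State-space model}\label{sModel}

The parameter $\theta$ ranges over a box, rescaled to $\sS=[0,1]^d$, and has prior density $p_0$. The states $x_1,\dots,x_R$ form a Markov chain on a measurable space $\mX$. Its transition densities with respect to a probability measure $\nu$ are $\kappa_{n,\theta}(x_{n-1},x_n)$. The initial density $\kappa_{1,\theta}$ does not depend on its first argument.

The observations $\by=(\by_1,\dots,\by_R)$ are fixed and need not have been generated by the model. We write $l_{n,\theta}(x)$ for the density of $\by_n$ given $x_n=x$. The likelihood and the posterior are
\[
\ell(\theta)=\int\prod_{n=1}^R\kappa_{n,\theta}(x_{n-1},x_n)\,l_{n,\theta}(x_n)\,\nu(\sd x_n),
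\qquad
p_\by(\sd\theta)=p(\theta|\by)\,\sd\theta\propto\ell(\theta)p_0(\theta)\,\sd\theta .
\]

A BF run at $\theta$ (see Appendix \ref{apBF}) produces predictive particles $x_n^1,\dots,x_n^N$ and the quantities
\[
\gamma_n=\frac1N\sum_{j=1}^N l_{n,\theta}(x_n^j),\qquad \ell^N(\theta)=\prod_{n=1}^R\gamma_n .
\]
We write $\E_\theta$ for expectation over this run. It is well known that $\E_\theta[\ell^N(\theta)]=\ell(\theta)$.

A \emph{window} is a set $W$ of consecutive times. For each window we put
\[
Y_W=\prod_{n\in W}\gamma_n,\qquad A_W(\theta)=\E_\theta[Y_W],
\]
with $Y_\emptyset=1$. Given a length $k\le R$, let $W_n=\{\max(1,n-k+1),\dots,n\}$ and $W_n'=W_n\setminus\{n\}$, and define
\begin{equation}
\Lambda(\theta)=\sum_{n=1}^R\left[\log A_{W_n}(\theta)-\log A_{W_n'}(\theta)\right].\label{Lambda}
\end{equation}
We shall see that $\Lambda-\log\ell$ is exponentially small in $k$, whatever the value of $N$.

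\section{Algorithm}\label{sAlg}

The algorithm estimates $\Lambda$, so it only has to average short products of the factors $\gamma_n$. Fix $\epsilon\in(0,\frac12)$ and a proposal density $q$ on $\sS$.

\medskip
\noindent\textit{\textbf{Sampling.}} Let $\theta^1,\theta^2,\dots$ be i.i.d.\ with density $q$, and run an independent BF with $N$ particles at each $\theta^i$. Let $Y_W^i$ denote the window products of the $i$-th run. The first $M$ runs are available.

\medskip
At this point the \emph{original scheme} of \cite{MMZ} forms the IWs $\ell^N(\theta^i)p_0(\theta^i)/q(\theta^i)$. It \emph{clips} them, replacing each IW by its minimum with the $M_c$-th largest, and then normalises. We insert a pooling step before the weights are formed.

\medskip
\noindent\textit{\textbf{Pooling.}} In this step only, round $M$ down to a power of two. Set
\begin{gather*}
T=RM,\qquad L=\lceil\log_2(2T)\rceil,\qquad \delta=\frac{\epsilon}{2d+4},\qquad r=\lceil3/\delta\rceil,\\
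h=1/\lceil T^\delta\rceil,\qquad k=\min\{R,\lceil\sqrt N L\rceil\},\qquad J=6L+1,\qquad m=\lfloor M/(2J)\rfloor .
\end{gather*}
Fix disjoint groups $I_1,\dots,I_{2J}\subset\{1,\dots,M\}$ of size $m$. Divide $\sS$ into cubic cells of side $h$. The points of the grid of spacing $h/r$ in $\sS$ are called \emph{nodes}, and each node is assigned to one closed cell that contains it. For a cell $Q$, let the vector $U_Q(\theta)$ list a basis of the polynomials of total degree less than $r$. We take it orthonormal for the uniform distribution on $Q$, with first entry $1$.

\begin{enumerate}
\item For each group and cell, compute
\[
\Gamma_{g,Q}=\frac1{mh^d}\sum_{i\in I_g:\,\theta^i\in Q}\frac{U_Q(\theta^i)U_Q(\theta^i)^\top}{q(\theta^i)} .
\]
If $mh^d<1$ (which is checked first), or if one of these matrices is farther than $\frac12$ from the identity in operator norm, set $\hat\ell^M\equiv1$ and skip steps 2--4.

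\item For each node $\vartheta$ with cell $Q$, each group $g$ and each window $W$ in \eqref{Lambda}, compute the regression estimate of $A_W(\vartheta)$,
\begin{equation}
Z^g=\sum_{i\in I_g:\,\theta^i\in Q}c_iY_W^i,\qquad
c_i=\frac{U_Q(\vartheta)^\top\Gamma_{g,Q}^{-1}U_Q(\theta^i)}{mh^d\,q(\theta^i)}.\label{reg}
\end{equation}

\item For each node and window, let $\bar Z$ be the median of $Z^{J+1},\dots,Z^{2J}$. Put
\begin{equation}
X^0=\log\bar Z-\sum_{j=1}^J\frac1j\prod_{g=1}^j\left(1-\frac{Z^g}{\bar Z}\right)\label{log}
\end{equation}
if $\bar Z>0$, and $X^0=0$ otherwise. Let $X_W(\vartheta)$ be the projection of $X^0$ on $[-T^2,T^2]$.

\item At each node put $\hat\Lambda(\vartheta)=\sum_{n=1}^R[X_{W_n}(\vartheta)-X_{W_n'}(\vartheta)]$. Set $\hat\ell^M=\exp(\mathcal I\hat\Lambda)$, where $\mathcal I$ interpolates the nodal values on each cell by a polynomial of degree at most $r$ in each coordinate.
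\end{enumerate}
Adjacent cells share the nodes on their common face, so $\hat\ell^M$ is continuous.

\medskip
\noindent\textit{\textbf{Weighting.}} The first output is the probability measure
\[
\hat p_\by^M(\sd\theta)\propto\hat\ell^M(\theta)p_0(\theta)\,\sd\theta .
\]
The second is a weighted sample. Let $\bar\theta^1,\bar\theta^2,\dots$ be i.i.d.\ with a fixed positive density $\bar q$ on $\sS$. Compute the IWs $\hat\ell^M(\bar\theta^i)p_0(\bar\theta^i)/\bar q(\bar\theta^i)$ for $i\le M$, clip them with parameter $M_c$, and normalise them to obtain weights ${\sf w}^i$. Then
\[
p_\by^M=\sum_{i=1}^M{\sf w}^i\delta_{\bar\theta^i}.
\]
The default choice is $\bar\theta^i=\theta^i$ and $\bar q=q$. New points may also be used, and they require no further filtering.

\begin{remark}\rm
Pooling takes $O(RM)$ operations, the same order as the filters. The window products follow from cumulative products, each pair of a sample and a window contributes once to a regression, and $Jh^{-d}\le M$ whenever $mh^d\ge1$. Afterwards, an evaluation of $\hat\ell^M$ takes $O(1)$ operations.
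\end{remark}

\section{Analysis}\label{sAn}

As in \cite{MMZ,MMV}, we analyse one stage of importance sampling with a fixed proposal. Those papers use the unbiasedness of the whole product $\ell^N$, whose relative variance can be exponential in $R$. Working with \eqref{Lambda} avoids that variance, but it raises two other difficulties:
\begin{itemize}
\item[(i)] the biases of $2R$ estimated logarithms add up, and their sum must be small even if $M$ is a small power of $R$; and
\item[(ii)] the random error of the sum is about $\sqrt{R/M}$, which may be large.
\end{itemize}
The series \eqref{log} deals with (i). For (ii), we show that the \emph{gradient} of the random error is also about $\sqrt{R/M}$. The error then varies by about $M^{-1/2}$ over a region of width $R^{-1/2}$, and its constant part cancels on normalisation.

\subsection{Notation}

We write $(f,\mu)=\int f\,\sd\mu$ and $\|\mu-\mu'\|=\sup_{|f|\le1}|(f,\mu)-(f,\mu')|$. All functions are measurable. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\epsilon$, $d$, $N$ and the constants in A.\ref{A1} and A.\ref{A2} below. In particular, they do not depend on $R$, $M$ or the data.

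A number $\varsigma\ge1$ is a \emph{spread} of the posterior if, for some $\theta_*\in\sS$,
\begin{equation}
(e^\phi,p_\by)\le2,\qquad\mbox{where}\quad\phi(\theta)=\sqrt R\,|\theta-\theta_*|/\varsigma .\label{spread}
\end{equation}
The value $\varsigma=2\sqrt{dR}$ is always a spread. The accuracy of the estimated likelihood ratios is measured by
\[
\tau_M=\sup_{\theta,\theta'\in\sS}\ \frac{1}{1+\sqrt R\,|\theta-\theta'|}
\left|\log\frac{\hat\ell^M(\theta)}{\hat\ell^M(\theta')}-\log\frac{\ell(\theta)}{\ell(\theta')}\right| .
\]

\subsection{Assumptions and preliminary results}

\begin{assumption}\label{A1}
The functions $\log l_{n,\theta}(x)$ and $\log\kappa_{n,\theta}(x,x')$ are infinitely differentiable in $\theta$. For every $j\ge0$, their partial derivatives of order $j$ in $\theta$ are bounded in absolute value by a constant $b_j>0$, uniformly in $n$, $\theta$, $x$ and $x'$.
\end{assumption}

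\begin{assumption}\label{A2}
There is a constant $a$ such that $1/a\le p_0\le a$ and $q\ge1/a$ on $\sS$.
\end{assumption}

The case $j=0$ of A.\ref{A1} consists of the bounds on $l_{n,\theta}$ assumed in \cite{MMZ} and the classical strong mixing condition \cite{DM}. No regularity in the state is required. For the uniform prior of \cite{MMZ}, A.\ref{A2} follows from their assumption on $p_0/q$. We set
\[
B=e^{4b_0},\qquad N_0=(2B/\delta)^2=16(d+2)^2e^{8b_0}/\epsilon^2 .
\]

\begin{remark}\rm
The assumptions of \cite{MMZ} are justified there by compactness of the state space. Suppose that their repressilator has positive noise scales and is confined to a compact box in $(0,\infty)^{14}$, by conditioning the initial state and each Gaussian Euler step on that box. The density of one step, and hence of the steps between two observations, is then positive and smooth in $(\theta,x,x')$ on a compact set. So A.\ref{A1} holds for Gaussian observation densities and data in a fixed bounded set.
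\end{remark}

\begin{remark}\label{regular}\rm
Suppose that the log-likelihood has the quadratic behaviour of a regular identifiable model, that is,
\[
c_1R|\theta-\theta_*|^2-c_3\le\log\ell(\theta_*)-\log\ell(\theta)\le c_2R|\theta-\theta_*|^2+c_3\quad\mbox{on }\sS,
\]
for positive constants $c_1,c_2,c_3$. Under A.\ref{A2}, $p(\theta|\by)$ is then at most a constant multiple of $R^{d/2}e^{-c_1R|\theta-\theta_*|^2}$. Hence there is a spread that does not depend on $R$.
\end{remark}

The first lemma concerns a single filter. It is proved in Appendix \ref{apBF}.

\begin{lemma}\label{lBF}
Let A.\ref{A1} hold and let $N\ge1$. For every $\theta\in\sS$ and every window $W$ of length at most $k$:
\begin{itemize}
\item[(a)] $\E_\theta[Y_W^2]\le Be^{Bk/N}A_W(\theta)^2$;
\item[(b)] $|\Lambda(\theta)-\log\ell(\theta)|\le BRe^{-(k-1)/B}$, and $\Lambda=\log\ell$ if $k=R$;
\item[(c)] the vectors $(x_n^1,\dots,x_n^N)$ form a Markov chain whose transition densities with respect to $\nu^{\otimes N}$ are at least $e^{-Nb_0}$;
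\item[(d)] $|\partial^\alpha A_W(\theta)|\le Ck^{|\alpha|}A_W(\theta)$ and $|\partial^\alpha\log A_W(\theta)|\le Ck^{|\alpha|}$ for $1\le|\alpha|\le r$.
\end{itemize}
\end{lemma}

The second lemma is the main estimate.

\begin{lemma}\label{lMain}
Let A.\ref{A1} and A.\ref{A2} hold and let $N\ge N_0$. For every power of two $M$,
\[
\E\left[\min\{1,\tau_M\}^2\right]\le\frac{CT^\epsilon}{M}.
\]
\end{lemma}

\pf The claim is trivial if $M\le T^\epsilon$ or if $T$ is bounded by a constant. We therefore assume that $M>T^{(2d+4)\delta}$ and that $T$ exceeds a sufficiently large constant. Since $\log_2T\le L\le\log_2T+2$, $k\le CL$ and $\frac12T^{-\delta}\le h\le T^{-\delta}$, we have
\begin{equation}
mh^d\ge\frac{cM}{LT^{d\delta}}\ge T^\delta,\qquad kh\le1,\qquad(kh)^r\le T^{-2},\qquad b_0k\le T^2/2 .\label{sizes}
\end{equation}
The condition $\sqrt N\ge2B/\delta$ gives $Bk/N\le B+\delta L/2$. If $k<R$, it also gives $(k-1)/B\ge2L-1$. Parts (a) and (b) of Lemma \ref{lBF} then yield
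\begin{equation}
\E_\theta[Y_W^2]\le CT^\delta A_W(\theta)^2,\qquad\|\Lambda-\log\ell\|_\infty\le C/T .\label{useN}
\end{equation}

\emph{Step 1: the design.} Each $\Gamma_{g,Q}$ has the identity as its mean. Each of its entries is an average of $m$ independent variables whose absolute values and second moments are at most $Ch^{-d}$. Let $\mathcal G$ be the event that the test in step 1 of the algorithm is passed. Bernstein's inequality, a union bound and \eqref{sizes} give
\begin{equation}
\Prob(\mathcal G^c)\le CJh^{-d}e^{-cmh^d}\le C/T .\label{design}
\end{equation}
In Steps 2--4 we condition on $\theta^1,\dots,\theta^M$ and assume that $\mathcal G$ occurs. The filters are independent under this conditioning. We fix a node $\vartheta$ with cell $Q$.

\emph{Step 2: the regression.} Fix a window $W$, and write $A=A_W(\vartheta)$ and $\zeta_g=Z^g/A$. By the definition of $\Gamma_{g,Q}$, the coefficients in \eqref{reg} satisfy $\sum_ic_iP(\theta^i)=P(\vartheta)$ for every polynomial $P$ of degree less than $r$. Also, $|c_i|\le C/(mh^dq(\theta^i))$, and the first diagonal entry of $\Gamma_{g,Q}$ is at most $\frac32$. Consequently,
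\[
\sum_i|c_i|\le C,\qquad\sum_ic_i^2\le\frac{C}{mh^d}.
\]
Lemma \ref{lBF}(d) and $kh\le1$ imply that $A_W\le CA$ on $Q$. Hence, on $Q$, the function $A_W$ differs from its Taylor polynomial of degree $r-1$ at $\vartheta$ by at most $C(kh)^rA$. Using \eqref{sizes} for the mean and \eqref{useN} for the variance, we obtain
\begin{equation}
|\E[\zeta_g]-1|\le CT^{-2},\qquad\E[(\zeta_g-1)^2]\le\sigma^2:=\frac{CLT^{(d+1)\delta}}{M}.\label{zeta}
\end{equation}
The variables $\zeta_1,\dots,\zeta_{2J}$ are independent. In the range of $M$ and $T$ under consideration we may assume that $1/T\le\sigma\le1/16$.

\emph{Step 3: the logarithm.} We claim that
\begin{equation}
\E[(X_W(\vartheta)-\log A)^2]\le C\sigma^2,\qquad|\E[X_W(\vartheta)]-\log A|\le CT^{-2}.\label{Xbounds}
\end{equation}
Let $\bar\zeta=\bar Z/A$ and $\mathcal H=\{|\bar\zeta-1|\le\frac14\}$. At least half of $\zeta_{J+1},\dots,\zeta_{2J}$ are at least as far from $1$ as their median is. Moreover, $\Prob(|\zeta_g-1|>\frac14)\le\frac1{16}$. It follows that
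\[
\E[(\bar\zeta-1)^2]\le2\sigma^2,\qquad\Prob(\mathcal H^c)\le2^J16^{-J/2}=2^{-J}\le T^{-6}.
\]
Condition further on a value of $\bar\zeta$ for which $\mathcal H$ occurs. Then
\[
X^0-\log A=\log\bar\zeta-\sum_{j=1}^J\frac1j\prod_{g=1}^j(1-\zeta_g/\bar\zeta).
\]
The factors $1-\zeta_g/\bar\zeta$, $g\le J$, are independent, with $L^2$ norms at most $v=\frac43(|\bar\zeta-1|+\sigma)\le\frac12$. The sum over $j$ therefore has $L^2$ norm at most $2v$, and $|\log\bar\zeta|\le v$. Averaging over $\bar\zeta$ gives
\begin{equation}
\E[(X^0-\log A)^2\,1_{\mathcal H}]\le C\sigma^2 .\label{X0}
\end{equation}
Put $z=1-1/\bar\zeta$. The conditional mean of each factor is within $CT^{-2}$ of $z$, and both numbers have modulus at most $\frac12$. The conditional mean of the $j$-th product is thus within $Cj2^{-j}T^{-2}$ of $z^j$. Since $\sum_{j\ge1}z^j/j=\log\bar\zeta$, we get
\[
|\E[(X^0-\log A)1_{\mathcal H}]|\le CT^{-2}+2^{-J}\le CT^{-2}.
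\]

It remains to account for the projection and for $\mathcal H^c$. We have $|\log A|\le b_0k\le T^2/2$. So the projection does not increase the distance to $\log A$, and it moves $X^0$ by at most $2(X^0-\log A)^2/T^2$. By \eqref{X0}, it adds at most $CT^{-2}$ to the bias on $\mathcal H$. On $\mathcal H^c$ the error is at most $2T^2$, which contributes at most $2T^{-4}$ to the bias and $4T^{-2}$ to the second moment. This proves \eqref{Xbounds}.

\emph{Step 4: the sum over time.} Let $D_n=X_{W_n}(\vartheta)-X_{W_n'}(\vartheta)$. This variable is bounded by $2T^2$, and it is a function of the particles of the $M$ filters at the times in $W_n$. By Lemma \ref{lBF}(c), two copies of the joint chain of these filters, started anywhere, can be coupled so that they agree after $s$ steps except with probability $M(1-e^{-Nb_0})^s$. The Markov property gives
\[
|{\rm Cov}(D_n,D_{n'})|\le8T^4M(1-e^{-Nb_0})^s\qquad\mbox{for }n'\ge n+k+s .
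\]
The right-hand side is at most $T^{-3}$ for some integer $s\le CL$. There are at most $CRL$ pairs with $|n-n'|<k+s$, and each has covariance at most $C\sigma^2$ by \eqref{Xbounds}. The bias of $\sum_nD_n$ is at most $CRT^{-2}$. Therefore
\begin{equation}
\E\left[(\hat\Lambda(\vartheta)-\Lambda(\vartheta))^2\right]\le CRL\sigma^2+CR^2T^{-3}\le CL^2T^{(d+1)\delta}\frac RM .\label{node}
\end{equation}

\emph{Step 5: the interpolation.} On $\mathcal G$ we decompose
\[
\log\hat\ell^M-\log\ell=\mathcal I(\hat\Lambda-\Lambda)+(\mathcal I\Lambda-\Lambda)+(\Lambda-\log\ell).
\]
On each cell, $\mathcal I$ reproduces polynomials of degree less than $r$ and has norm at most $C$ for the supremum norm. By Lemma \ref{lBF}(d), the second term is at most $CR(kh)^r\le C/T$ in absolute value. The third obeys the same bound, by \eqref{useN}.

The first term is continuous and piecewise polynomial. By rescaling each cell, its Lipschitz constant $\lambda$ is at most $Ch^{-1}\max_\vartheta|\hat\Lambda(\vartheta)-\Lambda(\vartheta)|$. There are at most $Ch^{-d}$ nodes, so \eqref{node} implies
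\[
\E[\lambda^21_{\mathcal G}]\le CL^2T^{(2d+3)\delta}\frac RM\le CT^\epsilon\frac RM .
\]
On $\mathcal G$ we have $\tau_M\le\lambda/\sqrt R+C/T$. Together with \eqref{design}, this proves the lemma. \qed

The last lemma converts errors in likelihood ratios into errors in total variation.

\begin{lemma}\label{lTilt}
Let $\mu$ be a probability measure and let $\psi\ge0$ satisfy $(e^\psi,\mu)\le2$. Let $u>0$ be integrable, with $|\log u|\le t(1+\psi)$, and put $\mu_u=u\mu/(u,\mu)$. Then $\|\mu_u-\mu\|\le11\min\{1,t\}$.
\end{lemma}

\pf We may assume that $t\le1$. By convexity, $|u-1|\le e^{t(1+\psi)}-1\le te^{1+\psi}$. Hence $\|\mu_u-\mu\|\le|1-(u,\mu)|+(|u-1|,\mu)\le4et\le11t$. \qed

\subsection{Convergence for records of any length}

We can now state the main result. The expectations in it are over the simulation, with the data held fixed.

\begin{theorem}\label{main}
Let $\epsilon\in(0,\frac12)$, assume A.\ref{A1} and A.\ref{A2}, and fix $N\ge N_0$. Let $R\ge1$ be arbitrary and let $\varsigma$ be a spread of $p_\by$.
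\begin{itemize}
\item[(a)] There is a random variable $V_\epsilon\ge0$ with $\E[V_\epsilon]\le C$ such that, for all $M\ge1$,
\begin{equation}
\sup_{|f|\le1}|(f,\hat p_\by^M)-(f,p_\by)|\le\frac{V_\epsilon\,\varsigma R^\epsilon}{M^{\frac12-\epsilon}}.\label{TV}
\end{equation}
\item[(b)] Suppose that $\chi=\sup_\theta p(\theta|\by)/\bar q(\theta)$ is finite. For every $f$ with $|f|\le1$ there is a random variable $V_{f,\epsilon}\ge0$ with $\E[V_{f,\epsilon}]\le C$ such that, for all $1\le M_c\le M$,
\begin{equation}
|(f,p_\by^M)-(f,p_\by)|\le\frac{V_{f,\epsilon}\,(\varsigma R^\epsilon+\sqrt\chi)}{M^{\frac12-\epsilon}}+\frac{4\chi(M_c-1)}M .\label{weighted}
\end{equation}
\item[(c)] In particular, on the original samples $\bar\theta^i=\theta^i$, for all $M$ and all $M_c\le\sqrt M$,
\begin{equation}
|(f,p_\by^M)-(f,p_\by)|\le\frac{C(1+V_{f,\epsilon})R^d}{M^{\frac12-\epsilon}}.\label{poly}
\end{equation}
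\end{itemize}
Neither $C$ nor $N_0$ depends on $R$, and they depend on the data only through the bounds in A.\ref{A1}.
\end{theorem}

\pf Define $V_0=\sup_{M\ge1}R^{-\epsilon}M^{\frac12-\epsilon}\min\{1,\tau_M\}$. Since $\tau_M$ is constant on $2^j\le M<2^{j+1}$, Lemma \ref{lMain} gives
\[
\E[V_0^2]\le C\sum_{j\ge0}(R2^j)^{-\epsilon}\le C .
\]
Take $\theta_*$ and $\phi$ from \eqref{spread}, and let
\[
u(\theta)=\frac{\hat\ell^M(\theta)\,\ell(\theta_*)}{\hat\ell^M(\theta_*)\,\ell(\theta)} .
\]
Then $|\log u|\le\varsigma\tau_M(1+\phi)$ and $\hat p_\by^M=(p_\by)_u$. Lemma \ref{lTilt} proves (a), with $V_\epsilon=11V_0$.

For (b) we compare with the sampler that knows the likelihood. Let $w_i=p(\bar\theta^i|\by)/\bar q(\bar\theta^i)$, and let $\mu^M$ be the probability measure proportional to $\sum_{i\le M}w_i\delta_{\bar\theta^i}$. Put
\[
e_M=\left|\frac1M\sum_{i=1}^Mw_if(\bar\theta^i)-(f,p_\by)\right|+\left|\frac1M\sum_{i=1}^Mw_i-1\right|,
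\]
so that $|(f,\mu^M)-(f,p_\by)|\le e_M$. We have $\E[w_i^2]\le\chi$. Doob's $L^2$ inequality on each range $2^j\le M<2^{j+1}$ shows that $V_1=\sup_M\chi^{-1/2}M^{\frac12-\epsilon}e_M$ satisfies $\E[V_1^2]\le C\sum_j2^{-2j\epsilon}\le C$.

We also need the variables
\[
K_0=\sup_M\frac1M\sum_{i=1}^Mw_ie^{\phi(\bar\theta^i)},\qquad K=\log_2(2+2K_0)\ge1 .
\]
The averages in $K_0$ form a nonnegative reverse martingale with mean at most $2$. Thus $\Prob(K_0>x)\le2/x$, and $\E[K^2]\le C$.

If $\frac1M\sum_iw_i<\frac12$, then the error in (b) is at most $2\le4e_M$. Otherwise $(e^\phi,\mu^M)\le2K_0$, and Jensen's inequality gives $(e^{\phi/K},\mu^M)\le2$. Lemma \ref{lTilt}, with $\psi=\phi/K$ and $t=K\varsigma\tau_M$, yields
\[
\Delta:=\|(\mu^M)_u-\mu^M\|\le11K\varsigma\min\{1,\tau_M\}.
\]
This inequality holds pathwise, so $\hat\ell^M$ may depend on the points $\bar\theta^i$.

The measure $(\mu^M)_u$ is our weighted sample before clipping. Clipping alters at most $M_c-1$ of its weights, and each weight of $\mu^M$ is at most $2\chi/M$. The mass removed is therefore at most $2\chi(M_c-1)/M+\Delta$. Removing this mass and renormalising moves the measure by at most twice as much. In both cases, then,
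\[
|(f,p_\by^M)-(f,p_\by)|\le4e_M+33K\varsigma\min\{1,\tau_M\}+\frac{4\chi(M_c-1)}M .
\]
This proves (b) with $V_{f,\epsilon}=4V_1+33KV_0$, whose mean is at most $C$ by the Cauchy--Schwarz inequality.

For (c), A.\ref{A1} implies that the first partial derivatives of $\log\ell$ are bounded by $2b_1R$. Every $\theta\in\sS$ lies in a cube of side $1/R$ contained in $\sS$, and $\ell\ge c\,\ell(\theta)$ on that cube. By A.\ref{A2}, $p(\theta|\by)\le CR^d$ and so $\chi\le CR^d$. Now apply (b) with the spread $\min\{\varsigma,2\sqrt{dR}\}$. \qed

\begin{remark}\rm
In the setting of Remark \ref{regular}, the factor $\varsigma$ in \eqref{TV} is a constant. For any $\epsilon'>0$, an expected total variation error $\eta\in(0,1)$ is then reached with $O(R^{1+\epsilon'}\eta^{-2-\epsilon'})$ simulated transitions. The factor $\chi$ in \eqref{weighted} does not involve the filters. It measures the mismatch between proposal and posterior, and in that setting it is bounded for $\bar q\propto e^{-c_1R|\theta-\theta_*|^2}$.
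\end{remark}

\begin{remark}\rm
Exact approximation is retained for every $N\ge1$. The condition $N\ge N_0$ was used only for \eqref{useN}. Since $k\le R$, with equality for large $M$, \eqref{useN} and Theorem \ref{main} hold for all $N$ if $C$ is allowed to depend on $R$.
\end{remark}

\begin{remark}\rm
One scheme can carry both the old guarantee and the new one. Use the pooled weights on the original samples for $M<e^{R^2}$, and the original weights afterwards. Only finitely many $M$ are affected, so \eqref{old} holds under the assumptions of \cite{MMZ} or \cite{MMV} alone. Under the hypotheses of Theorem \ref{main}, \eqref{poly} also holds. For $M\ge e^{R^2}$, repeat the proof of (b) with $u=1$, with $\epsilon/2$ in place of $\epsilon$, and with $w_i$ multiplied by $\ell^N(\theta^i)/\ell(\theta^i)$. This ratio has conditional mean one and is at most $e^{2b_0R}\le CM^{\epsilon/2}$.
\end{remark}

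\section{Examples and lower bounds}\label{sLow}

In this section $d=1$ and $p_0=q=1$. Unless stated otherwise, $\mX=\{-1,1\}$ and $\nu$ is uniform. We first show that the exponential constant in \cite{MMZ,MMV} is a property of the estimator and not of its analysis.

\begin{proposition}\label{pOld}
There is a model that satisfies A.\ref{A1} and A.\ref{A2}, has a spread independent of $R$, and has the following property. For every $N$ there are $c>0$ and an interval $I$ such that, as $R\to\infty$, $p_\by(I)\to1$, while the mass given to $I$ by the original scheme tends to $0$ in probability whenever $M\to\infty$, $M\le e^{cR}$ and $M_c\le\sqrt M$.
\end{proposition}

\pf Let $\kappa_{n,\theta}\equiv1$ and $l_{n,\theta}(x)=e^{-(\theta-1/2)^2}(1+\theta x/2)$. Then $\ell(\theta)=e^{-R(\theta-1/2)^2}$, so Remark \ref{regular} applies. Given $\theta$, the factors $\gamma_n$ are i.i.d.\ copies of $e^{-(\theta-1/2)^2}(1+\theta\bar x/2)$, where $\bar x$ is the average of $N$ independent fair signs. By the symmetry of $\bar x$, the function $\psi(\theta)=\E_\theta[\log\gamma_1]$ satisfies
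\[
\psi'(1/2)=\E\left[\frac{\bar x/2}{1+\bar x/4}\right]=-\E\left[\frac{\bar x^2/8}{1-\bar x^2/16}\right]<0 .
\]
Hence there are an open interval $I\ni\frac12$, a nonempty open interval $I'\subset\sS$ and $\eta\in(0,1)$ such that $\inf_{I'}\psi\ge\sup_I\psi+3\eta$. Clearly $p_\by(I)\to1$.

Take $c=\eta^2/2$. By Hoeffding's inequality, with probability at least $1-2Me^{-\eta^2R}\to1$, we have $|\log\ell^N(\theta^i)-R\psi(\theta^i)|\le\eta R$ for all $i\le M$. With probability tending to one, at least $\sqrt M$ samples lie in $I'$. On these two events, the clipping threshold is at least $e^{\eta R}$ times every IW in $I$. The normalised mass of $I$ is then at most $Me^{-\eta R}\to0$. \qed

Taking $f=1_I$ and $M=\lfloor e^{cR}\rfloor$, any variable that satisfies \eqref{old} for this model is at least $\frac12e^{c(\frac12-\epsilon)R}$ with probability tending to one. For the same model and $N\ge N_0$, the bound \eqref{TV} tends to zero in mean as soon as $M/R^{2\epsilon/(1-2\epsilon)}\to\infty$.

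Next we show that \eqref{TV} is nearly optimal. A \emph{simulation-based procedure with budget $H$} knows $p_0$ and the functions $l_{n,\theta}$. It accesses the dynamics only through at most $H$ draws from the densities $\kappa_{n,\theta}(x,\cdot)$, at adaptively chosen $(n,\theta,x)$, and it returns a probability measure $\hat p$. The original scheme and ours both have budget $MNR$.

\begin{proposition}\label{pMinimax}
There are absolute constants $c$, $C_0$ and $(b_j)$ with the following property. For all $R,M,N\ge1$ and $1\le s\le\sqrt R$, there are two models that satisfy A.\ref{A1} and A.\ref{A2} and have spread $C_0s$, such that every simulation-based procedure with budget $MNR$ has
\[
\E\|\hat p-p_\by\|\ge c\min\left\{1,\frac{s}{\sqrt{MN}}\right\}
\]
for at least one of them.
\end{proposition}

\pf Put $t=\frac12\min\{1,s/\sqrt{MN}\}$ and $v=t/(s\sqrt R)\le\frac12$. In both models let $l_{n,\theta}(x)=e^{-(\theta-1/2)^2/s^2}(1+x/2)$. Let $\kappa_{n,\theta}(x,x')$ equal $1$ in model 0 and $1+v\theta x'$ in model 1. Then A.\ref{A1} holds with absolute constants.

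The variable $z=\sqrt R(\theta-\frac12)/s$ ranges over an interval that contains $[-\frac12,\frac12]$. In this variable, the two posteriors $\pi_0$ and $\pi_1$ have densities proportional to $e^{-z^2}$ and $e^{-z^2+\varphi(z)}$, where
\[
\varphi(z)=R\log\frac{1+v\theta/2}{1+v/4},\qquad\varphi(0)=0,\qquad\frac{2t}5\le\varphi'(z)\le\frac t2 .
\]
Both densities are at most an absolute multiple of $e^{-z^2+|z|/4}$, so $C_0s$ is a spread for a suitable $C_0$. We have $\sd\pi_1/\sd\pi_0=e^{\varphi-\varphi_0}$ for a constant $\varphi_0$. Throughout one of the intervals $[-\frac12,-\frac14]$ and $[\frac14,\frac12]$ we have $|\varphi-\varphi_0|\ge t/10$. Each of them has $\pi_0$-mass at least $e^{-1/4}/(4\sqrt\pi)$. Hence $\|\pi_1-\pi_0\|\ge c't$ for an absolute constant $c'>0$.

For each draw, the Kullback--Leibler divergence of model 1 from model 0 is at most $v^2$. By the chain rule, the divergence between the laws $\Prob_1$ and $\Prob_0$ of the whole run is at most $MNRv^2\le\frac14$. Pinsker's inequality gives $\int\min\{\sd\Prob_0,\sd\Prob_1\}\ge\frac12$. As in Le Cam's two-point method, the triangle inequality then gives
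\[
\E_0\|\hat p-\pi_0\|+\E_1\|\hat p-\pi_1\|\ge\tfrac12\|\pi_1-\pi_0\|\ge c't/2,
\]
which proves the claim. \qed

\begin{remark}\rm
Neither mixing nor regularity in $\theta$ can simply be deleted from A.\ref{A1}. Both examples below satisfy the assumptions of \cite{MMZ}.

\emph{No mixing.} Let $\mX=\{0,1\}$, $x_n=x_1$ for all $n$, $l_{n,\theta}(x)=1+x$ and $\Prob(x_1=1)=v\theta$, with $v\in\{0,2^{-R}\}$. The two likelihoods are $1$ and $1+(1-2^{-R})\theta$. Runs with budget $H$ under the two models can be coupled to agree with probability at least $1-H2^{-R}$.

\emph{No regularity.} On $\mX=\{-1,1\}$ let $l_{n,\theta}(x)=1+x/2$ and $\kappa_{n,\theta}(x,x')=1+1_I(\theta)x'/2$. Here $I$ is either empty or one of $\lceil(5/4)^R\rceil$ equal intervals that partition $\sS$. The posterior is uniform in the first case, and $p_\by(I)\to\frac12$ in the second. When $I$ is empty, some interval is queried with probability at most $H(4/5)^R$. The run under the model with that interval can be coupled to agree with it except on this event.

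In both examples the two posteriors stay a fixed distance apart. Every simulation-based procedure therefore needs a budget exponential in $R$ to guarantee a small fixed error.
\end{remark}

\section{Conclusion}\label{sCon}

For strongly mixing models that are smooth in the parameter, the simulations used by the nonlinear importance sampler of \cite{MMZ} suffice to obtain
\begin{itemize}
\item[(a)] the a.s.\ rate $M^{-\frac12+\epsilon}$ with a polynomial, rather than exponential, dependence on the length of the record, and
\item[(b)] a total variation bound that is minimax optimal up to $(RM)^\epsilon$, and that depends on $R$ only through $R^\epsilon$ when the posterior is regular.
\end{itemize}
The number of particles stays fixed in both statements.

These results concern orders of growth. The constants $C$ and $N_0$ are very large for weakly mixing models, including a repressilator with small noise, and we have not tested the method numerically. We do not know whether the bound uniform in $R$ can be obtained for every $N$, or how far the mixing condition can be relaxed on unbounded state spaces.

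\appendix
\section{The bootstrap filter}\label{apBF}

We omit $\theta$ from the notation. The BF with multinomial resampling, written in terms of its predictive particles, proceeds as follows.
\begin{enumerate}
\item \textit{\textbf{Initialisation.}} Draw $x_1^1,\dots,x_1^N$ independently with density $\kappa_1$.
\item \textit{\textbf{Recursive step.}} Given the particles up to time $t$, draw $x_{t+1}^1,\dots,x_{t+1}^N$ independently with density
\begin{equation}
\frac{\sum_{i=1}^Nl_t(x_t^i)\,\kappa_{t+1}(x_t^i,\cdot)}{\sum_{i=1}^Nl_t(x_t^i)} .\label{BF}
\end{equation}
\end{enumerate}
The arguments for parts (a) and (b) below are the usual variance and forgetting arguments for Feynman--Kac models \cite{CDG,DM}, applied to a window.

\medskip
\noindent\textbf{Proof of Lemma \ref{lBF}.} The empty window is trivial, so let $W=\{s,\dots,n\}$. Define $\beta_{n+1,n}=1$, $\beta_{n,n}=l_n$ and
\[
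\beta_{t,n}(x)=l_t(x)\int\kappa_{t+1}(x,x')\beta_{t+1,n}(x')\,\nu(\sd x'),\qquad t<n .
\]
By A.\ref{A1}, $\sup\beta_{t,n}\le B\inf\beta_{t,n}$. It follows from \eqref{BF} that
\[
G_t=\gamma_s\cdots\gamma_{t-1}\,\frac1N\sum_{j=1}^N\beta_{t,n}(x_t^j),\qquad s\le t\le n,
\]
is a martingale with $G_n=Y_W$. Hence, if $\bar\xi_s$ is the law of the single particle $x_s^1$,
\begin{equation}
A_W=(\beta_{s,n},\bar\xi_s).\label{AW}
\end{equation}

(a) Under any probability measure, the second moment of $\beta_{t,n}$ is at most $B$ times its squared mean. The particles at time $t+1$ are conditionally i.i.d., so $\E[G_{t+1}^2]\le(1+B/N)\E[G_t^2]$. Also $G_s\le BA_W$, so $\E[G_s^2]\le BA_W^2$. Iterating proves (a).

(b) Let $s=\min W_n$ and $g_t=\beta_{t,n}/\beta_{t,n-1}$ for $s\le t\le n$. Then $g_n=l_n$. For $t<n$, $g_t(x)$ is the mean of $g_{t+1}$ under the probability measure proportional to $\kappa_{t+1}(x,x')\beta_{t+1,n-1}(x')\nu(\sd x')$. This measure dominates $e^{-2b_0}$ times a probability measure that does not depend on $x$. Thus $g_s$ takes values in $[e^{-b_0},e^{b_0}]$, and its oscillation is at most $e^{b_0}(1-e^{-2b_0})^{n-s}$.

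Let $\xi_s$ be the exact law of $x_s$ given $\by_1,\dots,\by_{s-1}$, and let $\ell_n$ be the likelihood of the first $n$ observations, with $\ell_0=1$. By \eqref{AW} and the Markov property,
\[
\frac{A_{W_n}}{A_{W_n'}}=\frac{(g_s\beta_{s,n-1},\bar\xi_s)}{(\beta_{s,n-1},\bar\xi_s)},\qquad
\frac{\ell_n}{\ell_{n-1}}=\frac{(g_s\beta_{s,n-1},\xi_s)}{(\beta_{s,n-1},\xi_s)} .
\]
If $s=1$, these ratios coincide because $\bar\xi_1=\xi_1$. Otherwise $n-s=k-1$. Both ratios are averages of $g_s$, so their logarithms differ by at most $e^{2b_0}(1-e^{-2b_0})^{k-1}\le Be^{-(k-1)/B}$. Summing over $n$ proves (b).

(c) The transition density $P_{t+1}$ of the particle vector is a product of $N$ terms of the form \eqref{BF}, each of which is at least $e^{-b_0}$.

(d) By A.\ref{A1} and \eqref{BF}, the $\theta$-derivatives of $P_t$ of order at most $r$ are bounded by $C$. Let $\mu_t$ be the density of the particle vector at time $t$, so that $\mu_t=\mu_{t-1}P_t$ in operator notation. Differentiation under the integral gives
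\[
\partial^\alpha\mu_t=(\partial^\alpha\mu_{t-1})P_t+\sum_{\alpha'\le\alpha,\ \alpha'\ne\alpha}\binom{\alpha}{\alpha'}(\partial^{\alpha'}\mu_{t-1})(\partial^{\alpha-\alpha'}P_t).
\]
For $\alpha\ne0$, the function $\partial^\alpha\mu_{t-1}$ has integral zero. By (c), $P_t$ contracts its $L^1(\nu^{\otimes N})$ norm by the factor $1-e^{-Nb_0}$. The derivatives of $\mu_1$ are bounded, so induction on $|\alpha|$ gives $\sup_t\|\partial^\alpha\mu_t\|_1\le C$ for $|\alpha|\le r$.

The function $\beta_{s,n}$ is an integral of the exponential of a sum of at most $2k$ logarithms covered by A.\ref{A1}. Therefore $|\partial^\alpha\beta_{s,n}|\le Ck^{|\alpha|}\beta_{s,n}\le Ck^{|\alpha|}A_W$. By \eqref{AW}, $A_W=\int\beta_{s,n}(x^1)\mu_s\,\sd\nu^{\otimes N}$, and Leibniz's rule gives the first bound in (d). The second follows because $\partial^\alpha\log A_W$ is a fixed linear combination of products of ratios $\partial^{\alpha_i}A_W/A_W$ with $\sum_i\alpha_i=\alpha$. \qed

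\end{document}
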